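# Consistent Low-Rank Approximation with Optimal Worst-Case Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study consistent low-rank approximation, where the rows of a matrix arrive one at a time and the learner must keep a $k$-dimensional subspace of $\mathbb R^d$ whose squared Frobenius error is within a factor $1+\varepsilon$ of optimal. Existing algorithms control the total movement of the subspace, but may replace all $k$ directions in a single round. We determine how many directions have to be replaced per round: the answer is $\Theta(\min\{k,\,d-k,\,\log^2(2/\varepsilon)\})$.

The upper bound is attained by a deterministic greedy algorithm, and needs no assumption on the length, the entries or the conditioning of the stream. The lower bound holds even for randomized algorithms that know the stream in advance. We also give worst-case guarantees for the spectral norm and for streams with deletions, and show that a small total recourse can be obtained at the same time.

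## 1 Introduction

Low-rank approximation summarizes data by a few linear features, on which other models are then trained. As data accumulate, the features have to be updated, and every update creates work downstream. Woodruff and Zhou (2026) introduced *consistent low-rank approximation* to study this tension between accuracy and stability.

Specifically, fix $1\le k<d$ and $\varepsilon\in(0,1]$. In round $t=1,\dots,T$, the learner receives a row $a_t\in\mathbb R^d$ and outputs a $k$-dimensional subspace $V_t\subseteq\mathbb R^d$. Let $A_t$ be the matrix of rows received so far, and let $P_V$ be the orthogonal projection onto $V$. Define

$$\mathrm{cost}_t(V)=\|A_t(I-P_V)\|_F^2,\qquad \mathrm{OPT}_t=\min_V\mathrm{cost}_t(V)=\sum_{i>k}\sigma_i^2(A_t).$$

The learner must ensure

$$\mathrm{cost}_t(V_t)\le(1+\varepsilon)\,\mathrm{OPT}_t\quad\text{for all }t.\tag{1}$$

We measure the change between two outputs by

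$$\mathrm{dist}(V,V')=k-\dim(V\cap V')=\dim(V+V')-k=\tfrac12\operatorname{rank}(P_V-P_{V'}),$$

which is a metric. Subspaces at distance $s$ have orthonormal bases that share $k-s$ vectors. So, after a change of basis within the old subspace, only $s$ features are new. The *worst-case recourse* of the learner is $\max_t\mathrm{dist}(V_{t-1},V_t)$, and its *total recourse* is the corresponding sum.

Woodruff and Zhou bound the sum of $\|P_{V_t}-P_{V_{t-1}}\|_F^2$, a milder measure that charges little for small rotations. Since

$$\|P_V-P_{V'}\|_F^2\le 2\,\mathrm{dist}(V,V'),\tag{2}$$

our upper bounds also hold in their measure. In their Section 1.2.2, they consider replacing just one direction per row, and set the idea aside because one row seems able to force the replacement of all $k$. This leaves the question of how much worst-case recourse (1) requires. Our contributions are as follows.

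- We give a deterministic algorithm that satisfies (1) with worst-case recourse $O(\log^2(2/\varepsilon))$. The bound does not depend on $k$, $d$, $T$ or the data.
- We prove a matching $\Omega(\min\{k,d-k,\log^2(2/\varepsilon)\})$ lower bound.
- For the spectral norm, we observe that one replacement per round keeps the subspace exactly optimal.
- We extend the method to deletions, and combine the worst-case guarantee with a bound on total recourse.

## 2 Related Work

We first discuss algorithms with low recourse, and then the numerical methods on which our analysis draws.

### 2.1 Consistent Algorithms

Total recourse was studied for clustering by Lattanzi and Vassilvitskii (2017) and Fichtenberger et al. (2021). Bounds that hold in every round have been investigated for submodular maximization (Dütting et al., 2024) and for $k$-median (Fan, 2026).

The closest work is that of Woodruff and Zhou (2026). For integer matrices with entries bounded by $L$, they achieve (1) with total squared movement $k^{3/2}\varepsilon^{-2}\,\mathrm{polylog}(TdL)$. For streams with online condition number $\mathrm{poly}(T)$, they give the bound $O(k\varepsilon^{-2}\log^3T)$. They also state that one row moves the optimal subspace by $O(1)$ in squared distance. We do not use this statement, and a bound of that form places no limit on $\mathrm{dist}$. Their algorithms recompute a singular value decomposition (SVD), which can replace every direction.

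### 2.2 Updating Subspaces

The truncated incremental SVD (Brand, 2006) chooses $V_t$ inside $V_{t-1}+\mathrm{span}(a_t)$. It has recourse one, but no relative error guarantee. Frequent Directions (Ghashami et al., 2016) satisfies (1), but the leading subspace of its sketch can change in all directions.

A nontrivial bound can be extracted from subspace iteration with a fixed Gaussian matrix $\Omega$. One row changes $(A_t^\top A_t)^qA_t^\top\Omega$ by a matrix of rank at most $q+1$, and $q=O(\varepsilon^{-1}\log(dT))$ gives accuracy $1+\varepsilon$ in any fixed round with constant probability (Musco and Musco, 2015). Table 1 collects these bounds.

**Table 1: Worst-case recourse under row insertions**

| Algorithm | Accuracy | Worst-case recourse |
|---|---|---|
| Incremental SVD | no guarantee | $1$ |
| Frequent Directions | $1+\varepsilon$ | up to $k$ |
| Woodruff and Zhou (2026) | $1+\varepsilon$, randomized | up to $k$ |
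| Subspace iteration | $1+\varepsilon$, randomized | $O(\varepsilon^{-1}\log(dT))$ |
| Theorem 1 | $1+\varepsilon$ | $O(\log^2(2/\varepsilon))$ |
| Any algorithm (Theorem 2) | $1+\varepsilon$ | $\Omega(\min\{k,d-k,\log^2(2/\varepsilon)\})$ |

We use several known ideas. Low-rank updates of matrix functions can be computed in small polynomial or rational Krylov spaces (Beckermann et al., 2018, 2021), with a stronger exactness property for traces (Cortinovis et al., 2022). Lemma 5 is a statement of this type, combined with the rational approximation of $|x|$ by Newman (1964). Indefinite quadratic forms were used by van der Veen (1996) to construct approximations with a prescribed spectral error, and Lemma 3 is a classical fact about such forms. The singular values of Cauchy matrices, which drive our lower bound, are studied by Beckermann and Townsend (2017). The additional difficulty here is that each update starts from an inexact subspace, and the errors must stay small over arbitrarily many rounds, independently of $k$.

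## 3 Worst-Case Recourse

For a symmetric operator $C$ and a subspace $Y$, we write $C|_Y$ for the compression $P_YCP_Y$, viewed as an operator on $Y$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order. For $G\subseteq Y$, the orthogonal complement of $G$ in $Y$ is $Y\ominus G$.

### 3.1 The Upper Bound

Our algorithm works with linear combinations of rows. We place $k$ zero rows at the beginning of the stream, which changes no cost, and set

$$\Gamma_t=A_tA_t^\top,\qquad \mu_t=\sigma_{k+1}^2(A_t).$$

Thus $\Gamma_t$ acts on $\mathbb R^{k+t}$, and vectors from earlier rounds are padded with zeros. Both $\mu_t$ and $\mathrm{OPT}_t$ are nondecreasing, and $\mu_t\le\mathrm{OPT}_t$.

**The greedy step.** We maintain subspaces $G\subseteq Y\subseteq\mathbb R^{k+t}$ with $\dim G=k$, and output a subspace containing $A_t^\top G$. For the current Gram matrix $\Gamma$, the suboptimality of $G$ within $Y$ is

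$$\mathrm{gap}(G,Y)=\sum_{i\le k}\lambda_i(\Gamma|_Y)-\operatorname{tr}(\Gamma|_G)\ge0.$$

Given a budget $b$, the greedy step minimizes this quantity:

$$\mathrm{Greedy}_b(G,Y)\in\arg\min\{\mathrm{gap}(G',Y):\ G'\subseteq Y,\ \dim G'=k,\ \mathrm{dist}(G,G')\le b\}.\tag{3}$$

The feasible set is compact, and it is nonempty whenever we use it. For $\delta\in(0,1]$, let $n$ be the smallest integer $n\ge5$ with $72n^2e^{-\sqrt n}\le\delta$, and define

$$b(\delta)=4n+2=O(\log^2(2/\delta)).\tag{4}$$

**The working space.** Each change of $Y$ introduces a small error. One additional replacement removes at least a $1/(\dim Y-k)$ fraction of the accumulated error, so we want $Y$ to be small. On the other hand, the data must have little energy outside $Y$. A threshold $\tau$ balances these two requirements.

---

**Algorithm 1: Budgeted Greedy**

Set $\eta=\varepsilon^2/64$, $\delta=\varepsilon\eta/32$ and $b=b(\delta)$. Start with $G=Y=\mathbb R^k$, $\tau=0$ and any $V_0$. In round $t$:

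1. Receive $a_t$, and let $e$ be the new coordinate vector of $\mathbb R^{k+t}$. Set $Y\leftarrow Y+\mathrm{span}(e)$, and then $G\leftarrow\mathrm{Greedy}_b(G,Y)$.
2. **If** $\eta\mu_t>2\tau$: set $\tau\leftarrow\eta\mu_t$. Let $D$ be the span of the eigenvectors of $\Gamma_t|_{Y\ominus G}$ with eigenvalue at most $\tau/2$, and set $Y\leftarrow Y\ominus D$.
3. **Else if** $\Gamma_t$ has fewer than $\dim Y$ eigenvalues larger than $\tau$: replace $Y$ by a hyperplane $Y'\subset Y$ with $\Gamma_t|_{Y'^\perp}\preceq\tau I$, and then set $G\leftarrow\mathrm{Greedy}_b(G,Y)$.
4. Set $G\leftarrow\mathrm{Greedy}_1(G,Y)$.
5. Output any $k$-dimensional $V_t$ with $A_t^\top G\subseteq V_t\subseteq V_{t-1}+A_t^\top G$.

---

**Theorem 1.** *On every stream, Algorithm 1 satisfies (1) and*

$$\mathrm{dist}(V_{t-1},V_t)\le 2b+1=O(\log^2(2/\varepsilon))\quad\text{for all }t.$$

**Remark:** Because the algorithm is deterministic, the rows may depend on its previous outputs. It is not necessary to solve (3) exactly. The analysis only needs the feasible points constructed in Lemmas 1 and 2, which come from linear systems and eigendecompositions. We work in exact arithmetic and have not optimized the constants.

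### 3.2 The Lower Bound

The next theorem shows that the squared logarithm is necessary.

**Theorem 2.** *Let*

$$m=\min\Big\{k,\ d-k,\ \max\big\{1,\lfloor \ln^2(1/\varepsilon)/1400\rfloor\big\}\Big\}.$$

*There is a stream on which every sequence of subspaces satisfying (1) has $\mathrm{dist}(V_{T-1},V_T)\ge m$.*

**Remark:** The stream is fixed, so neither randomization nor knowledge of the future helps. Any two $k$-dimensional subspaces are at distance at most $\min\{k,d-k\}$. Hence Theorems 1 and 2 show that the optimal worst-case recourse is $\Theta(\min\{k,d-k,\log^2(2/\varepsilon)\})$. The lower bound concerns $\mathrm{dist}$, and does not transfer to the squared distance in (2).

## 4 Other Settings

### 4.1 The Spectral Norm

When the error is measured in the spectral norm, there is no trade-off between accuracy and worst-case recourse.

**Theorem 3.** *There is a deterministic algorithm with $\|A_t(I-P_{V_t})\|_2=\sigma_{k+1}(A_t)$ and $\mathrm{dist}(V_{t-1},V_t)\le1$ for all $t$.*

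**Remark:** This is possible because optimal subspaces for the spectral norm are usually far from unique, a freedom also used by van der Veen (1996).

### 4.2 Deletions

Now suppose each round inserts a row or deletes an existing one, and let $A_t$ be the current matrix.

**Theorem 4.** *There is a deterministic algorithm with worst-case recourse $O(\log^2(2k/\varepsilon))$ such that*

$$\mathrm{cost}_t(V_t)\le\mathrm{OPT}_t+\varepsilon\max_{u\le t}\sigma_{k+1}^2(A_u)\quad\text{for all }t.$$

**Remark:** If $\mathrm{OPT}_t$ never falls below $1/\rho$ times an earlier value, then using accuracy $\varepsilon/\rho$ gives (1) with worst-case recourse $O(\log^2(2k\rho/\varepsilon))$. This applies to sliding windows when the window is stored.

### 4.3 Total Recourse

We return to insertions. A filter placed in front of Algorithm 1 limits the number of rounds in which the output changes. Let $t_0$ be the first round with $\mathrm{OPT}_{t_0}>0$, and let $\kappa=\|A_T\|_F^2/\mathrm{OPT}_{t_0}$. If there is no such round, let $\kappa=1$.

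**Theorem 5.** *There is a deterministic algorithm that satisfies (1), has worst-case recourse $O(\log^2(2/\varepsilon))$, and has total recourse $O\big(\frac k\varepsilon\log^2\frac2\varepsilon\,\log(2\kappa)\big)$.*

**Remark:** When the online condition number is $\mathrm{poly}(T)$, so is $\kappa$. By (2), the total is then smaller than the $O(k\varepsilon^{-2}\log^3T)$ bound of Woodruff and Zhou (2026).

## 5 Analysis

This section proves the five theorems. The lemmas are proved in the appendices.

### 5.1 Proof of Theorem 1

In Lemmas 1 and 2, the gap is taken with respect to an arbitrary positive semidefinite operator $\Gamma$. The first lemma is the main step: when the working space gains or loses a dimension, *any* subspace can be repaired so that its gap barely increases.

**Lemma 1.** *Let $H_0$ be a hyperplane of a subspace $H$, with $\dim H_0\ge k$. Let $(H_1,H_2)$ be either $(H_0,H)$ or $(H,H_0)$. For every $\delta\in(0,1]$ and every $k$-dimensional $G\subseteq H_1$, there is a $k$-dimensional $G'\subseteq H_2$ with $\mathrm{dist}(G,G')\le b(\delta)$ and*

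$$\mathrm{gap}(G',H_2)\le\mathrm{gap}(G,H_1)+\delta\,\lambda_{k+1}(\Gamma|_H).$$

The second lemma measures the progress made by one replacement.

**Lemma 2.** *Let $G\subseteq Y$ with $\dim G=k$ and $\dim Y=k+r$, where $r\ge1$. There is a $k$-dimensional $G'\subseteq Y$ with $\mathrm{dist}(G,G')\le1$ and*

$$\mathrm{gap}(G',Y)\le\Big(1-\frac1{\min\{k,r\}}\Big)\mathrm{gap}(G,Y).$$

The third lemma, applied to $U=Y^\perp$, provides the hyperplane in Step 3.

**Lemma 3.** *Let $C$ be symmetric, and suppose $C|_U\preceq\tau I$. If $C$ has fewer than $\operatorname{codim}U$ eigenvalues larger than $\tau$, then there is a subspace $U'\supset U$ with $\dim U'=\dim U+1$ and $C|_{U'}\preceq\tau I$.*

The last lemma turns a small gap into a small cost.

**Lemma 4.** *Let $\Gamma=AA^\top$ and $G\subseteq Y$ with $\dim G=k$. Suppose $\Gamma|_{Y^\perp}\preceq\eta\,\sigma_{k+1}^2(A)I$ for some $\eta\ge0$. Then every $k$-dimensional $V\supseteq A^\top G$ satisfies*

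$$\mathrm{cost}(V)\le\mathrm{OPT}+\mathrm{gap}(G,Y)+2\sqrt\eta\,\mathrm{cost}(V).$$

Since $\mu_t$ is nondecreasing, Step 2 ensures that at the end of round $t$,

$$\eta\mu_t/2\le\tau\le\eta\mu_t.\tag{5}$$

Write $r=\dim Y-k$. We prove by induction that the following also hold at the end of round $t$:

$$\text{(a)}\ \ \Gamma_t|_{Y^\perp}\preceq\tau I,\qquad\text{(b)}\ \ r\tau\le4\,\mathrm{OPT}_t,\qquad\text{(c)}\ \ \mathrm{gap}(G,Y)\le\frac\varepsilon2\mathrm{OPT}_t.$$

All three are trivial for $t=0$. Consider round $t\ge1$. Step 1 changes neither $Y^\perp$ nor the quadratic form on it, so (a) is preserved. By Cauchy interlacing, $\lambda_{k+1}(\Gamma_t|_Y)\le\mu_t$. Lemma 1 therefore shows that after Step 1,

$$\mathrm{gap}(G,Y)\le\frac\varepsilon2\mathrm{OPT}_t+\delta\mu_t\le\mathrm{OPT}_t.\tag{6}$$

We now distinguish three cases.

*Step 2 is executed.* Let $Y$ denote the working space before this step, and $\tau$ the new threshold. The old threshold is less than $\tau/2$, so

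$$A_t^\top P_{Y^\perp\oplus D}A_t=A_t^\top P_{Y^\perp}A_t+A_t^\top P_DA_t\preceq\tau I,$$

which gives (a). The new value of $r$ is the number of eigenvalues of $\Gamma_t|_{Y\ominus G}$ above $\tau/2$. By interlacing and (6),

$$\frac{r\tau}2\le\operatorname{tr}(\Gamma_t|_{Y\ominus G})=\sum_{i>k}\lambda_i(\Gamma_t|_Y)+\mathrm{gap}(G,Y)\le2\,\mathrm{OPT}_t,$$

which gives (b). Shrinking $Y$ while keeping $G$ does not increase the gap.

*Step 3 is executed.* Lemma 3 shows that $Y'$ exists, and (a) holds by its choice. Both $r$ and $\tau$ have the same values as at the end of round $t-1$, so (b) holds. By Lemma 1, the gap increases by at most $\delta\mu_t$.

*Neither step is executed.* Then (a) is unaffected. Moreover, $\Gamma_t$ has at least $k+r$ eigenvalues above $\tau$, so $r\tau\le\mathrm{OPT}_t$.

In all cases, (a) and (b) hold before Step 4, and the gap is at most $\frac\varepsilon2\mathrm{OPT}_t+2\delta\mu_t$. Step 4 does not affect (a) or (b). If $r=0$, the gap is zero. Otherwise, (b) and (5) give $\mathrm{OPT}_t/r\ge\eta\mu_t/8$. By Lemma 2, the gap after Step 4 is at most

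$$\Big(1-\frac1r\Big)\Big(\frac\varepsilon2\mathrm{OPT}_t+2\delta\mu_t\Big)\le\frac\varepsilon2\mathrm{OPT}_t+2\delta\mu_t-\frac{\varepsilon\eta}{16}\mu_t=\frac\varepsilon2\mathrm{OPT}_t.$$

This proves (c) and completes the induction.

Combining (a), (c) and (5) with Lemma 4, we obtain

$$\mathrm{cost}_t(V_t)\le\frac{1+\varepsilon/2}{1-\varepsilon/4}\,\mathrm{OPT}_t\le(1+\varepsilon)\,\mathrm{OPT}_t.$$

Finally, let $G_t$ be the value of $G$ at the end of round $t$. The triangle inequality gives $\mathrm{dist}(G_{t-1},G_t)\le2b+1$. Since $A_t^\top G_{t-1}=A_{t-1}^\top G_{t-1}\subseteq V_{t-1}$, the space $V_{t-1}+A_t^\top G_t$ has dimension at most $k+2b+1$. It contains both $V_{t-1}$ and $V_t$, so $\mathrm{dist}(V_{t-1},V_t)\le2b+1$. ∎

### 5.2 Proof of Theorem 2

If $m=1$, take the rows $e_1,\dots,e_k,2e_{k+1}$. The subspace forced in round $k$ has cost $4$ in round $k+1$, where the optimum is $1$, so it must change. From now on let $m\ge2$, which implies $\varepsilon\le e^{-37\sqrt m}$.

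**The construction.** Put $h=1/\sqrt m$, and let $x_j=e^{-jh}$ and $y_j=e^{-(j+1/2)h}$ for $j=1,\dots,m$. Let $\alpha_1>\dots>\alpha_{2m}$ be the numbers $1+y_j$ and $1-x_j$. Let $\alpha'_1>\dots>\alpha'_{2m}$ be the numbers $1+x_j$ and $1-y_j$. Then

$$2>\alpha'_1>\alpha_1>\alpha'_2>\dots>\alpha'_{2m}>\alpha_{2m}>0.$$

Any two of these $4m$ numbers differ by at least $hy_m/2$, and hence by at least

$$\gamma=\frac{e^{-\sqrt m}}{4\sqrt m}.$$

Let $M=\mathrm{diag}(\alpha_i)$, and define $a\in\mathbb R^{2m}$ by

$$a_i^2=-\frac{\prod_j(\alpha_i-\alpha'_j)}{\prod_{j\ne i}(\alpha_i-\alpha_j)},$$

which is positive by interlacing. The characteristic polynomial of $M'=M+aa^\top$ agrees with $\prod_j(z-\alpha'_j)$ at every $\alpha_i$. Both are monic of degree $2m$, so $M'$ has eigenvalues $\alpha'_j$. Also $\|a\|^2=\sum_i(\alpha_i'-\alpha_i)\le2$.

Extend both matrices to $\mathbb R^d$ by the block $2I_{k-m}\oplus0_{d-k-m}$. The stream consists of the rows of $M^{1/2}$ followed by $a$. Let $Q$ and $Q'$ be the projections onto the top $k$ eigenspaces of $M$ and $M'$.

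**The optimal subspaces differ in $m$ directions.** Let $u_i$ be a unit eigenvector of $M$ for $1-x_i$, and let $v_j$ be one of $M'$ for $1+x_j$. Then $Qu_i=0$ and $Q'v_j=v_j$. Evaluating $u_i^\top(M'-M)v_j$ gives

$$\langle u_i,v_j\rangle=\frac{\langle u_i,a\rangle\langle a,v_j\rangle}{x_i+x_j}.\tag{7}$$

We have $|\langle u_i,a\rangle|\,\|a\|=\|(M'-(1-x_i)I)u_i\|\ge\gamma$, so $|\langle u_i,a\rangle|\ge\gamma/\sqrt2$. The same argument gives $|\langle a,v_j\rangle|\ge\gamma/\sqrt2$.

The Cauchy matrix $C=(1/(x_i+x_j))_{i,j}$ is positive definite, being the Gram matrix of the functions $e^{-x_is}$ on $s\ge0$. By Cauchy's determinant formula,

$$(C^{-1})_{ii}=2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le2\prod_{l\ge1}\coth^4\frac{lh}2\le2\exp\Big(\frac4h\int_0^\infty\ln\coth\frac s2\,ds\Big)=2e^{\pi^2\sqrt m}.$$

Thus $\lambda_{\min}(C)\ge1/\operatorname{tr}(C^{-1})\ge e^{-\pi^2\sqrt m}/(2m)$. Together with (7), this yields

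$$\sigma_m\big((I-Q)Q'\big)\ge\omega:=\frac{\gamma^2e^{-\pi^2\sqrt m}}{4m}.\tag{8}$$

**Nearly optimal subspaces also differ in $m$ directions.** Let $P=P_{V_{T-1}}$ and $P'=P_{V_T}$. For both $M$ and $M'$, the optimum is at most $m$, and $\lambda_k-\lambda_{k+1}\ge\gamma$. Hence (1) implies

$$\varepsilon m\ge\operatorname{tr}\big(M(Q-P)\big)\ge\gamma\big(k-\operatorname{tr}(PQ)\big)=\frac\gamma2\|P-Q\|_F^2,$$

and likewise for $P'$ and $Q'$. Therefore

$$\|(I-P)P'-(I-Q)Q'\|_2\le2\sqrt{2\varepsilon m/\gamma}.$$

The right-hand side is smaller than $\omega$, because

$$\frac{\gamma\omega^2}{8m}=\frac{e^{-(5+2\pi^2)\sqrt m}}{2^{17}m^{11/2}}>e^{-37\sqrt m}\ge\varepsilon.$$

Here we used $2^{17}m^{11/2}\le e^{12\sqrt m}$, which follows from $\ln\sqrt m\le\sqrt m-1$. By (8), the matrix $(I-P)P'$ has rank at least $m$. Its rank equals $\mathrm{dist}(V_{T-1},V_T)$. ∎

### 5.3 Proof of Theorem 3

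Let $M_t=A_t^\top A_t$. We maintain $M_t|_{V_t^\perp}\preceq\mu_tI$, which says that $V_t$ is optimal in the spectral norm. This holds for $t=0$.

In round $t$, choose a subspace $U\subseteq V_{t-1}^\perp\cap a_t^\perp$ of dimension $d-k-1$. Then $M_t|_U=M_{t-1}|_U\preceq\mu_tI$. At most $k$ eigenvalues of $M_t$ exceed $\mu_t$, so Lemma 3 extends $U$ to a $(d-k)$-dimensional subspace $U'$ with the same property. Set $V_t=U'^\perp$. Both $V_{t-1}$ and $V_t$ lie in the $(k+1)$-dimensional space $U^\perp$, so their distance is at most one. ∎

### 5.4 Proof of Theorem 4

Keep the $k$ zero rows permanently, and let $Y$ be the whole coordinate space of the current rows. An update adds or removes one coordinate, so Lemma 1 applies with $\Gamma$ equal to the larger of the two Gram matrices. Put $\delta=\varepsilon/k$. After each update, apply $\mathrm{Greedy}_{b(\delta)}$ and then $\mathrm{Greedy}_1$, and output $V_t$ as in Step 5.

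Let $\bar\mu_t=\max_{u\le t}\sigma^2_{k+1}(A_u)$. By Lemmas 1 and 2, the gap $g_t$ at the end of round $t$ satisfies

$$g_t\le(1-1/k)(g_{t-1}+\delta\bar\mu_t).$$

By induction, $g_t\le k\delta\bar\mu_t=\varepsilon\bar\mu_t$. Lemma 4 with $\eta=0$ gives the error bound.

A vector in $G_{t-1}\cap G_t$ vanishes on the updated coordinate, so it has the same image under $A_{t-1}^\top$ and $A_t^\top$. As in Section 5.1, the recourse is at most $b(\delta)+1$. ∎

### 5.5 Proof of Theorem 5

Put $\theta=\varepsilon/4$. We run Algorithm 1 with accuracy $\theta$, and forward at most one row to it per round. This preserves the worst-case bound. Let $\widehat M$ be the sum of the outer products of the forwarded rows, and let $F=A_t^\top A_t-\widehat M$.

Before round $t_0$, we forward every row. The output then contains the row space, so by Step 5 it changes only when the rank grows, and by one direction. These rounds contribute at most $k$ to the total.

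From round $t_0$ on, let $\ell_t=\mathrm{OPT}_t/k$. We maintain

$$0\preceq F\preceq\theta(\widehat M+\ell_tI).\tag{9}$$

When $a_t$ arrives, let $S=\widehat M+\ell_tI$. By (9) and interlacing, $S^{-1/2}(F+a_ta_t^\top)S^{-1/2}$ has at most one eigenvalue $\nu>\theta$. If there is one, with unit eigenvector $w$, we forward the row $\sqrt\nu\,S^{1/2}w$. This restores (9).

**Accuracy.** Let $V^*$ be optimal for $A_t$, and let $\Pi$ project onto $(V_t+V^*)\ominus V_t$. Then $P_{V^*}-P_{V_t}\preceq\Pi\preceq I-P_{V_t}$ and $\operatorname{rank}\Pi\le k$. The optimum for $\widehat M$ is at most $\mathrm{OPT}_t$. Theorem 1 and (9) give

$$\mathrm{cost}_t(V_t)-\mathrm{OPT}_t\le\theta\,\mathrm{OPT}_t+\operatorname{tr}(\Pi F)\le\theta\,\mathrm{OPT}_t+\theta\big((1+\theta)\mathrm{OPT}_t+k\ell_t\big)\le\varepsilon\,\mathrm{OPT}_t.$$

**The number of forwarded rows.** As in online row sampling (Cohen et al., 2016; Braverman et al., 2020), we use a determinant potential:

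$$\Phi=\ln\det(I+\widehat M/\ell)+2k\ln\ell.$$

Forwarding a row increases $\Phi$ by $\ln(1+\nu)\ge\ln(1+\theta)$. Raising $\ell$ from $\ell_{t-1}$ to $\ell_t$ at the start of a round $t>t_0$ does not decrease it, because

$$\frac{\partial\Phi}{\partial\ln\ell}=2k-\sum_i\frac{\lambda_i(\widehat M)}{\lambda_i(\widehat M)+\ell}\ge k-\frac{\mathrm{OPT}_{t-1}}\ell\ge0.$$

Initially $\Phi\ge2k\ln\ell_{t_0}$. At the end, we bound the top $k$ terms by concavity and the rest by $\ln(1+x)\le x$, to get $\Phi\le k\ln(1+\kappa)+k+2k\ln\ell_T$. Since $\ell_T/\ell_{t_0}\le\kappa$, only $O(k\varepsilon^{-1}\log(2\kappa))$ rows are forwarded from round $t_0$ on. Each causes recourse $O(\log^2(2/\varepsilon))$. ∎

## 6 Conclusion and Future Work

We have shown that $\Theta(\min\{k,d-k,\log^2(2/\varepsilon)\})$ replacements per row are necessary and sufficient to maintain a $(1+\varepsilon)$-approximate subspace in the Frobenius norm. The upper bound comes from a greedy rule that repairs the current subspace within a fixed budget. Several questions remain.

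1. With deletions, our bound depends on $k$ and on how far the optimum can fall. We do not know whether either dependence is necessary.
2. The Frobenius and spectral norms behave very differently. The optimal recourse for other Schatten norms is open.
3. Algorithm 1 uses the spectrum of the current matrix. It would be useful to obtain the same recourse with the memory and update time of a streaming sketch.

## Appendix A. Proof of Lemma 1

Let $C=\Gamma|_H$, $\mu=\lambda_{k+1}(C)$ and $B=C-\mu I$. Let $e\in H$ be a unit normal of $H_0$. For a subspace $Z\subseteq H$, define

$$\mathrm{val}(Z)=\operatorname{tr}(B|_Z),\qquad p(Z)=\max_{W\subseteq Z}\mathrm{val}(W).$$

Thus $p(Z)$ is the sum of the positive eigenvalues of $B|_Z$. By interlacing, each of $B|_H$ and $B|_{H_0}$ has at least $k$ nonnegative eigenvalues and at most $k$ positive ones. Hence, for $i=1,2$ and every $k$-dimensional $X\subseteq H_i$,

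$$\mathrm{gap}(X,H_i)=p(H_i)-\mathrm{val}(X).\tag{10}$$

The next lemma says that the effect of the direction $e$ on $p$ is visible in a small subspace. Here $n$ is as in (4).

**Lemma 5.** *There is a subspace $K\subseteq H$ with $e\in K$ and $\dim K\le2n+1$ such that, whenever $K\subseteq Z\subseteq H$,*

$$\big|\big(p(Z)-p(Z\cap H_0)\big)-\big(p(H)-p(H_0)\big)\big|\le\delta\mu.$$

Take $Z=K+P_GK$. This subspace is invariant under $P_G$, so $G$ is the orthogonal sum of

$$G_{\rm in}=G\cap Z=P_GK\qquad\text{and}\qquad G_{\rm out}=G\cap Z^\perp.$$

We have $G_{\rm in}\subseteq Z\cap H_1$. Since $e\in Z$, we also have $G_{\rm out}\subseteq H_0\subseteq H_2$.

Choose $W\subseteq Z\cap H_2$ with $\mathrm{val}(W)=p(Z\cap H_2)$, and set $\widetilde G=G_{\rm out}\oplus W\subseteq H_2$. By Lemma 5,

$$\mathrm{val}(\widetilde G)-\mathrm{val}(G)\ge p(Z\cap H_2)-p(Z\cap H_1)\ge p(H_2)-p(H_1)-\delta\mu.\tag{11}$$

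Note that $\widetilde G\subseteq G+K$ and $\dim\widetilde G\ge k-\dim K$. We now correct the dimension without decreasing the value.

- Suppose $\dim\widetilde G=k+j$ with $j\ge0$. Then $B|_{\widetilde G}$ has at most $k$ positive eigenvalues. We remove $j$ orthonormal eigenvectors with nonpositive eigenvalues.
- Suppose $\dim\widetilde G=k-j$ with $j>0$. There is a $k$-dimensional subspace of $H_2$ on which $B$ is nonnegative, and it meets $H_2\ominus\widetilde G$ in dimension at least $j$. We add $j$ orthonormal vectors from this intersection.

The resulting $k$-dimensional space $G'\subseteq H_2$ has $\mathrm{val}(G')\ge\mathrm{val}(\widetilde G)$, so (10) and (11) give the bound on the gap. Finally, $\dim(G+G')\le k+2\dim K\le k+b(\delta)$. ∎

## Appendix B. Proof of Lemma 5

Write $Z_0=Z\cap H_0$. For every $Z\ni e$, we have $\mathrm{val}(Z)-\mathrm{val}(Z_0)=e^\top Be$. If $\mu=0$, then $p=\mathrm{val}$, and $K=\mathrm{span}(e)$ suffices. Otherwise, rescale $C$ so that $\mu=1$.

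For a function $f$ on $[0,\infty)$, define

$$\Delta_Z(f)=\operatorname{tr}f(C|_Z)-\operatorname{tr}f(C|_{Z_0}).$$

Let $\varphi(x)=\max\{1-x,0\}$. Since $\max\{x-1,0\}=x-1+\varphi(x)$,

$$p(Z)-p(Z_0)=e^\top Be+\Delta_Z(\varphi).\tag{12}$$

We approximate $\varphi$ in total variation.

**Lemma 6.** *For $n\ge5$, there is a real rational function $g(x)=c_0+\sum_{j=1}^{2n}c_j/(x-z_j)$ such that $\varphi-g$ has total variation at most $36n^2e^{-\sqrt n}$ on $[0,\infty)$. The set $\{z_j\}\subset\mathbb C\setminus[0,\infty)$ is closed under conjugation.*

Let $w_j=(C-z_jI)^{-1}e$, and let $K$ be spanned by $e$ and the real and imaginary parts of the $w_j$. By conjugate symmetry, $\dim K\le2n+1$.

Fix $Z\supseteq K$. For $z\notin[0,\infty)$, Cramer's rule gives

$$R_Z(z):=e^\top(C|_Z-zI)^{-1}e=\frac{\det(C|_{Z_0}-zI)}{\det(C|_Z-zI)}\ne0.$$

The vector $w_j$ lies in the complexification of $Z$, so $(C|_Z-z_jI)w_j=P_Ze=e$. Therefore $R_Z(z_j)=e^\top w_j$ and $R_Z'(z_j)=w_j^\top w_j$. Taking the logarithmic derivative of the ratio of determinants, we find

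$$\Delta_Z\Big(\frac1{x-z_j}\Big)=\frac{R_Z'(z_j)}{R_Z(z_j)}=\frac{w_j^\top w_j}{e^\top w_j},$$

which does not depend on $Z$. Also $\Delta_Z(1)=1$. Hence $\Delta_Z(g)=\Delta_H(g)$.

It remains to handle $\psi=\varphi-g$. Let $q=\dim Z$. The eigenvalues $\alpha_i$ of $C|_Z$ and $\beta_i$ of $C|_{Z_0}$ interlace:

$$\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\beta_{q-1}\ge\alpha_q\ge\beta_q:=0.$$

Thus

$$|\Delta_Z(\psi)-\psi(0)|=\Big|\sum_{i=1}^q\big(\psi(\alpha_i)-\psi(\beta_i)\big)\Big|\le36n^2e^{-\sqrt n}.$$

The same holds for $Z=H$. We conclude that $|\Delta_Z(\varphi)-\Delta_H(\varphi)|\le72n^2e^{-\sqrt n}\le\delta$, and the lemma follows from (12). ∎

## Appendix C. Proof of Lemma 6

We use the following theorem of Newman (1964). For every $n\ge5$, there is a real rational function $N$, with numerator and denominator of degree at most $n$ and no pole in $[-1,1]$, such that $\big||u|-N(u)\big|\le3e^{-\sqrt n}$ on $[-1,1]$.

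For $x\ge0$, put $u=(x-1)/(x+1)\in[-1,1)$. Then $\varphi(x)=(|u|-u)/(1-u)$. Define

$$S(u)=\frac12\sum_{j=0}^{n-1}\Big(\frac{1+u}2\Big)^j=\frac{1-\big(\frac{1+u}2\big)^n}{1-u},\qquad g_0(x)=(N(u)-u)\,S(u).$$

We have $0\le S\le n/2$, and $\varphi\in[0,1]$ vanishes unless $u\le0$. Therefore

$$|\varphi-g_0|\le\varphi\cdot\Big(\frac{1+u}2\Big)^n+\big||u|-N(u)\big|\,S(u)\le2^{-n}+\frac{3n}2e^{-\sqrt n}<2ne^{-\sqrt n}.$$

As a function of $u$, the numerator of $g_0$ has degree at most $2n$, and its denominator is that of $N$ in lowest terms. Multiplying both by $(x+1)^{2n}$ writes $g_0$ as a ratio of real polynomials in $x$ of degree at most $2n$. The new denominator has degree exactly $2n$, and its absolute value is at least $c(1+x)^{2n}$ on $[0,\infty)$ for some $c>0$.

An arbitrarily small real perturbation of this denominator makes its zeros simple. If the perturbation is small enough, the zeros stay outside $[0,\infty)$ and the uniform error stays below $2ne^{-\sqrt n}$. Call the resulting function $g$. Its partial fraction expansion has the required form.

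On each of $(0,1)$ and $(1,\infty)$, the derivative of $\varphi-g$ is rational with numerator of degree at most $4n$. So $[0,\infty)$ splits into at most $8n+2\le9n$ intervals on which $\varphi-g$ is monotone. Each contributes at most $4ne^{-\sqrt n}$ to the total variation. ∎

## Appendix D. Proof of Lemma 2

Let $G^*$ be spanned by $k$ top eigenvectors of $\Gamma|_Y$. Choose principal vectors for $G$ and $G^*$. These are orthonormal bases $(g_i)$ and $(g_i^*)$ with $\langle g_i,g_j^*\rangle=0$ for $i\ne j$, and with $g_i=g_i^*$ for $\dim(G\cap G^*)\ge k-r$ indices. The sum

$$\mathrm{gap}(G,Y)=\sum_{i=1}^k\big(g_i^{*\top}\Gamma g_i^*-g_i^\top\Gamma g_i\big)$$

therefore has at most $\min\{k,r\}$ nonzero terms. Take the largest term, and replace $g_i$ by $g_i^*$. The new basis is orthonormal, and the gap decreases by exactly that term. ∎

## Appendix E. Proof of Lemma 3

Let $B=C-\tau I$, and let $E$ be spanned by the eigenvectors of $B$ with nonpositive eigenvalues. By assumption, $\dim E>\dim U$. The subspace $X=E\cap(BU)^\perp$ therefore satisfies

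$$\dim X>\dim U-\dim(BU)=\dim(U\cap\ker B).$$

Any $v\in X\cap U$ has $v^\top Bv=0$, and hence $Bv=0$ because $v\in E$. So $X\cap U\subseteq U\cap\ker B$, and there exists $v\in X\setminus U$. For all $u\in U$ and $c\in\mathbb R$,

$$(u+cv)^\top B(u+cv)=u^\top Bu+c^2v^\top Bv\le0.$$

Take $U'=U+\mathrm{span}(v)$. ∎

## Appendix F. Proof of Lemma 4

Let $\mu=\sigma_{k+1}^2(A)$. Split $M=A^\top A$ as $M=\widetilde M+E$, where $\widetilde M=A^\top P_YA$ and $E=A^\top P_{Y^\perp}A$. Then $0\preceq E\preceq\eta\mu I$. Let $P=P_V$, and let $Q$ project onto $k$ top eigenvectors of $M$. We have

$$\mathrm{cost}(V)-\mathrm{OPT}=\operatorname{tr}\big((Q-P)\widetilde M\big)+\operatorname{tr}\big((Q-P)E\big).\tag{13}$$

The operators $\widetilde M$ and $\Gamma|_Y$ have the same nonzero eigenvalues, so $\operatorname{tr}(Q\widetilde M)\le\sum_{i\le k}\lambda_i(\Gamma|_Y)$. Since $A^\top G\subseteq V$,

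$$\operatorname{tr}(P\widetilde M)\ge\operatorname{tr}(PA^\top P_GA)=\operatorname{tr}(\Gamma|_G).$$

Hence the first term of (13) is at most $\mathrm{gap}(G,Y)$.

The second term equals $\alpha^2-\beta^2$, where $\alpha=\|E^{1/2}(I-P)\|_F$ and $\beta=\|E^{1/2}(I-Q)\|_F$. Both are at most $\sqrt{\mathrm{cost}(V)}$, because $E\preceq M$. Writing $I-P=(I-Q)(I-P)+Q(I-P)$ and using $M\succeq\mu Q$, we obtain

$$\alpha\le\beta+\sqrt{\eta\mu}\,\|Q(I-P)\|_F\le\beta+\sqrt{\eta\,\mathrm{cost}(V)}.$$

Therefore $\alpha^2-\beta^2=(\alpha-\beta)(\alpha+\beta)\le2\sqrt\eta\,\mathrm{cost}(V)$. Substituting both bounds into (13) proves the lemma. ∎
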